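# The Approximability of Sequential Paging for Many Independent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular network often has to locate several mobile users at once, and one paging message in a cell can address all of them. We study the expected number of cells paged when the users have independent locations with known distributions, possibly on different location areas, and must be found within $w$ rounds. We give a polynomial-time algorithm whose cost is within a factor $w+o(w)$ of that of the best fully adaptive scheme, for any number of users and cells. This factor is asymptotically optimal: for each fixed $w\ge3$, approximating the optimal cost within $w-1-\varepsilon$ is NP-hard. The factor becomes a constant if the algorithm may use a fixed percentage of extra rounds, and it is below $3.84$ when delay is unconstrained. All of these schemes share only the first round and then page each user by a fixed single-user schedule. For oblivious schemes, which follow one common schedule, we give a polynomial-time approximation scheme for any number of users and rounds.

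**Keywords:** sequential paging, conference call search, adaptivity, approximation algorithms

## 1. Introduction

Before a conference call or a batch of incoming calls can be connected, the network must find every user involved. Paging all cells together is fast but wastes bandwidth. Paging them in several rounds saves bandwidth and takes longer.

For one user, the best use of $w$ rounds is known. Rose and Yates [15] showed that cells should be paged in non-increasing order of probability and that dynamic programming finds the best division into rounds. Krishnamachari, Gau, Wicker and Haas [12] developed and analyzed such dynamic programs. They proposed the joint paging of multiple users as an extension.

With several users there is no common order of probabilities. Bar-Noy and Malewicz [1] introduced the resulting *conference call* problem, in which paging a cell costs one unit and reveals all the users in it. They studied *oblivious* schemes, which page a fixed sequence of zones until everyone has answered. They proved NP-hardness and gave an $e/(e-1)$-approximation to the best oblivious scheme. Epstein and Levin [6] obtained an approximation scheme when the numbers of users and rounds are both constant. Limits on the number of users addressed per cell are considered in [2,5,7], and [5] compares oblivious, semi-adaptive and adaptive protocols. Search for several adversarially hidden objects is studied in [13].

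A network knows who has answered and can act on that knowledge. With $m$ users, ignoring it can multiply the cost by $\Omega(m)$ (section 4.2). An *adaptive* scheme, however, is a decision tree of exponential size. We know of no earlier guarantee against the adaptive optimum that is independent of the numbers of users and cells.

We determine asymptotically how well that optimum can be approximated for independent users. Suppose that an algorithm may use $W$ rounds and is compared with the best adaptive scheme using $w$ rounds, where $2\le w\le W$. Put

$$\rho=\frac{W}{W-w+1}.\tag{1}$$

We achieve the ratio $\rho+O(\rho^{4/5}\log 2\rho)$ in polynomial time. We also show that $\lfloor\rho\rfloor-1-\varepsilon$ is NP-hard when $\rho\ge3$. For a strict deadline, $W=w$, the threshold is thus $(1+o(1))w$. Without a deadline, a greedy algorithm achieves a ratio below $3.84$.

The schemes that attain these bounds are simple. They page one well-chosen set of cells and then treat each missing user separately, as in [12,15]. We also remove both restrictions from the approximation scheme of [6] for the oblivious problem.

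Buying some resources in advance and paying separately for the remaining demands is a familiar idea in two-stage stochastic optimization [9,10]. There the demands are revealed before the second stage. Here they are revealed only by the search, and the optimal scheme can change its order after every round. Theorems 1 and 2 deal with this difficulty.

Section 2 sets up the model. Section 3 formulates three optimization problems and gives their algorithms. Section 4 presents lower bounds, and section 5 concludes. The proofs are collected in the appendix.

## 2. Definitions and notation

There are $n$ cells and $m$ users. User $i$ is in cell $X_i$, which has a known rational distribution $p_i$. The $X_i$ are independent and do not change during the search. The *location area* $A_i$ is the support of $p_i$, and every cell belongs to some location area. We write $p_i(S)=\sum_{c\in S}p_i(c)$.

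In each round, a scheme pages a set of cells and learns which users are in each of them. Every cell paged costs one unit, however many users are sought. A user is *found* when its cell is paged. A *$w$-round scheme* finds all users by round $w$ with probability one.

- An *adaptive* scheme may base each round on all earlier answers. The least expected cost of an adaptive $w$-round scheme is $\mathrm{OPT}_w$. Without a delay constraint it is $\mathrm{OPT}_\infty$. It suffices to consider deterministic schemes that never page a cell twice.
- An *oblivious* scheme follows one ordered partition of the cells until all users are found. Its least expected cost with $w$ rounds is $\mathrm{OBL}_w$.

Let $p$ give positive weights to a set $T$ of cells. A *$u$-round schedule* for $T$ is an ordered partition $Z_1,\dots,Z_u$ of $T$ into zones, which may be empty. Write $Z_{\le k}$ and $Z_{\ge k}$ for the corresponding unions of zones. The single-user optimum is

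$$L_u(p,T)=\min\sum_k|Z_k|\,p(Z_{\ge k})=\min\sum_k|Z_{\le k}|\,p(Z_k).\tag{2}$$

The weights need not sum to one. Removing cells from $T$ cannot increase $L_u$. The minimum is attained by dividing any non-increasing ordering of $T$ into consecutive zones, and it can be computed in polynomial time [12,15].

**Definition.** The *separable* $W$-round scheme with *shared set* $B$ pages $B$ in round 1. In round $k+1$, each missing user $i$ requests zone $k$ of an optimal $(W-1)$-round schedule for $A_i\setminus B$. All requested cells that have not yet been paged are then paged.

The expected cost of this scheme is at most

$$G_W(B)=|B|+\sum_{i=1}^m L_{W-1}(p_i,A_i\setminus B).\tag{3}$$

We write $L_\infty$ and $G_\infty$ when the number of rounds is unrestricted.

**An example with two users**

1. Let $n=5$, $w=2$, $p_1=(0.8,0.1,0.1,0,0)$ and $p_2=(0.8,0,0,0.1,0.1)$.
2. The oblivious scheme with zones $\{1\}$ and $\{2,3,4,5\}$ costs $1+4(1-0.8^2)=2.44$.
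3. The separable scheme with $B=\{1\}$ pages $\{2,3\}$ only if user 1 is missing, and $\{4,5\}$ only if user 2 is missing. It costs $1+0.4+0.4=1.8$.

## 3. Optimization of joint paging schemes

### 3.1. Adaptive paging under a worst case delay constraint

**Problem A.** Minimize the expected paging cost over all adaptive $w$-round schemes, where $w\ge2$.

Our first theorem replaces an adaptive scheme by $m$ single-user problems. Each user is excused from paying for a random set of cells. A cell is excused only slightly more often than the adaptive scheme pages it.

**Theorem 1** (Decoupling the users). Suppose that a deterministic $w$-round scheme, $w\ge2$, pages cell $c$ with probability $x_c$. For any $\eta,\delta\in(0,1)$ there are random sets $R_i\subseteq A_i$ such that

$$\Pr(c\in R_i)\le(1+\eta)(x_c+\delta)\quad\text{for all }i,c,$$

$$\sum_i\mathbb E\,L_{w-1}(p_i,A_i\setminus R_i)\le\frac{\ln(1/\delta)}{\eta}\sum_cx_c.$$

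*Proof.* See appendix. □

The second theorem says that rare excuses cannot make a single-user problem much cheaper, however they are correlated.

**Theorem 2** (Stability under deletion of cells). Let $2\le w\le W$, let $\rho$ be as in (1), and let $\eta\in(0,1)$. Let $p$ be positive on $T$. If a random set $R$ satisfies $\Pr(c\in R)\le(1-\eta)^2/\rho$ for every $c\in T$, then

$$L_{W-1}(p,T)\le\frac{16}{\eta^3}\,\mathbb E\,L_{w-1}(p,T\setminus R).$$

*Proof.* See appendix. □

**A polynomial-time algorithm**

We optimize over the random sets $R_i$ by representing them as flows. For user $i$, list $A_i$ as $c_1,c_2,\dots$ in non-increasing order of probability. Build an acyclic graph with nodes $(e,k,t,N)$. Here $e$ cells have been scanned, $t$ of them have been kept, and the current zone $k$ will end when $N$ cells have been kept in all. There are three kinds of arcs:

- *Delete $c_{e+1}$:* go to $(e+1,k,t,N)$, with length $0$.
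- *Keep $c_{e+1}$,* if $t<N$: go to $(e+1,k,t+1,N)$, with length $Np_i(c_{e+1})$.
- *Open a zone,* if $t=N$ and $k<w-1$: go to $(e,k+1,t,N')$ for any $N<N'\le|A_i|$, with length $0$.

The source is $(0,0,0,0)$. The sinks are the nodes with $e=|A_i|$ and $t=N$. There are $O(n^4)$ reachable nodes. By (2), the shortest source-to-sink path that deletes exactly $R$ has length $L_{w-1}(p_i,A_i\setminus R)$.

Fix a rational $\eta\in(0,1/3)$ and put $\beta=\rho(1+\eta)/(1-3\eta)$. Choose a unit flow in each user's graph and numbers $x_c\ge0$ by solving the linear program

$$\min\ \ \beta\sum_cx_c+\frac{16}{\eta^3}\sum_i(\text{length of flow }i)\tag{4}$$

subject to

$$(\text{flow of user }i\text{ on the arcs deleting }c)\le(1+\eta)(x_c+\eta/\rho)\quad\text{for all }i,c.$$

Return the separable $W$-round scheme with $B=\{c:x_c>1/\beta\}$.

**Theorem 3** (Main theorem). For $2\le w\le W$, this algorithm runs in polynomial time and returns a set $B$ with

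$$G_W(B)\le\left(\frac{1+\eta}{1-3\eta}\,\rho+\frac{16}{\eta^4}\ln\frac{\rho}{\eta}\right)\mathrm{OPT}_w.$$

*Proof.* See appendix. □

Taking $\eta=1/(4\lceil\rho^{1/5}\rceil)$ gives the following.

**Corollary 3.1.** The ratio $\rho+O(\rho^{4/5}\log2\rho)$ is achievable in polynomial time for all $m$ and $n$. For $W=w$ it is $w+o(w)$. For $W\ge(1+\gamma)w$, with $\gamma>0$, it is $O(1+1/\gamma)$.

The lower-order term has not been optimized and is large when $\rho$ is small.

### 3.2. Adaptive paging without a delay constraint

**Problem B.** Minimize the expected paging cost over all adaptive schemes.

Here a direct argument gives a small constant. The algorithm is the greedy edge packing of Bar-Yehuda and Even [3], with capacities added.

For each user $i$ and each set $e=\{c,v\}\subseteq A_i$, allowing $c=v$, put $\omega_{ie}=\min\{p_i(c),p_i(v)\}$. Start with all $y_{ie}=0$ and visit the pairs $(i,e)$ in any order. Raise each $y_{ie}$ as far as the following constraints permit:

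$$y_{ie}\le\omega_{ie},\qquad \ell_c:=\sum_i\sum_{e\ni c}y_{ie}\le2\quad\text{for all }c.$$

Let $B=\{c:\ell_c=2\}$. This takes $O(mn^2)$ arithmetic operations. After $B$ is paged, each missing user requests its remaining cells one at a time, most probable first.

**Theorem 4.** The greedy set satisfies

$$G_\infty(B)\le\frac{3}{2-9e^{-2}}\,\mathrm{OPT}_\infty<3.84\,\mathrm{OPT}_\infty.$$

*Proof.* See appendix. □

### 3.3. Oblivious paging

**Problem C.** Minimize the expected paging cost over all oblivious $w$-round schemes.

**Theorem 5.** For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds an oblivious $w$-round scheme of cost at most $(1+\varepsilon)\mathrm{OBL}_w$. Both $m$ and $w$ may be part of the input.

*Proof.* See appendix. □

The proof uses two standard devices: enumeration of rounded monotone sequences and rounding by a pessimistic estimator [14]. A convex program handles all the users together.

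## 4. Limits on performance

### 4.1. Hardness of adaptive paging

A *vertex cover* of a hypergraph is a set of vertices that meets every edge. A hypergraph is *$k$-uniform* if every edge has $k$ vertices.

**Theorem 6.** Fix $2\le w\le W$ and $\varepsilon\in(0,1)$, and let $k=\lfloor\rho\rfloor$. Given a $k$-uniform hypergraph whose smallest vertex cover has size $\tau\ge1$, one can construct in polynomial time a paging instance and an integer $M$ with

$$(1-\varepsilon)\tau M\le\mathrm{OPT}_W\le\mathrm{OPT}_w\le(1+\varepsilon)\tau M.$$

*Proof.* See appendix. □

The users in this construction have different location areas.

For every fixed $k\ge3$ and small $\varepsilon>0$, it is NP-hard to distinguish $\tau\le t$ from $\tau>(k-1-\varepsilon)t$, given a $k$-uniform hypergraph and a number $t$ [4]. Under the Unique Games Conjecture, the same holds with factor $k-\varepsilon$ for every $k\ge2$ [11]. Theorem 6 transfers these gaps.

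**Corollary 6.1.** Fix $w\le W$ with $\rho\ge3$, and a small $\varepsilon>0$. Given a paging instance and a number $Y$, it is NP-hard to distinguish

$$\mathrm{OPT}_w\le Y\qquad\text{from}\qquad\mathrm{OPT}_W>(\lfloor\rho\rfloor-1-\varepsilon)Y.$$

Under the Unique Games Conjecture, this holds with factor $\lfloor\rho\rfloor-\varepsilon$ whenever $\rho\ge2$.

The cost of a scheme lies between $1$ and $n$, so its mean can be estimated by simulation. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scheme that computes its decisions in polynomial time can improve the leading term $\rho$ of corollary 3.1. This includes schemes that are not separable.

### 4.2. Both parts of a separable scheme are needed

*One common schedule is not enough.* Let each user be in a common home cell with probability $1-1/m$, and otherwise uniform on $m$ private cells. Sharing the home cell gives a two-round scheme of cost $m+1$. Any fixed set of at most $m^2/2$ cells misses some user with probability at least $1-e^{-1/2}$. Every oblivious scheme therefore costs $\Omega(m^2)$.

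*Individually optimal schedules are not enough.* Let $m$ be a square. Give each user $m$ common cells and $\sqrt m$ private cells, each private cell twice as likely as each common cell. If all users are paged in parallel, one cell at a time and most probable first, the private cells alone cost $\Omega(m^{3/2})$. Sharing the common cells first costs at most $3m$.

## 5. Conclusion

For independent users and unit cost per cell, one shared round followed by single-user paging achieves, to first order in $w$, the best worst-case ratio available to any efficient method, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The growth of that ratio comes from the strictness of the deadline: a fixed percentage of extra rounds makes it a constant. The oblivious problem can be approximated arbitrarily well, but its optimum may be far above the adaptive one.

We have not determined the exact threshold for a fixed small $w$, or the best constant without a deadline. Correlated users and limits on the number of users per message are outside our analysis.

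## Appendix. Proofs

### The silent run

Fix a deterministic scheme, a user $i$, and the locations $X_{-i}$ of the other users. In the *silent run*, user $i$ never answers, and the scheme is followed until all of $A_i$ has been paged. As long as some $v\in A_i$ is unpaged, this is the actual run for $X_i=v$. The silent run is therefore well defined, and for a $w$-round scheme it lasts at most $w$ rounds.

Let $\sigma_i(c)$ be the round in which the silent run pages $c\in A_i$. It depends only on $X_{-i}$. The actual run pages the same sets as the silent run in rounds $1,\dots,\sigma_i(X_i)$.

### Theorem 1 (Decoupling the users)

*Proof.* For $c\in A_i$, let

$$q_{ic}=p_i\big(\{v\in A_i:\sigma_i(v)\ge\sigma_i(c)\}\big)>0.$$

Fix a cell $c$, and let $i$ range over the users with $c\in A_i$. We first show that for any constants $a_i\ge0$ with sum $a$,

$$\sum_i\mathbb E\min\{a_i,q_{ic}\}\le(1+\eta)(x_c+\delta)\,a+\frac{\ln(1/\delta)}{\eta}\,x_c.\tag{A.1}$$

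*Step 1: a product inequality.* In the actual run, let $Q_i(t)$ be the $p_i$-mass of the cells unpaged after round $t$. Let $M_i(t)=1/Q_i(t)$ if user $i$ is then still missing, and $M_i(t)=0$ otherwise.

Given the history through round $t$, the missing users are independent, each with its distribution conditioned on the unpaged cells. The set to be paged next is determined. A set $J$ of missing users therefore remains entirely missing with probability $\prod_{i\in J}Q_i(t+1)/Q_i(t)$. Hence, for every fixed $J$, the product $\prod_{i\in J}M_i(t)$ is a nonnegative supermartingale starting at $1$.

Let $\theta+1$ be the round in which $c$ is paged, with $\theta=w$ if it is never paged. Each round is determined by the preceding history, so $\theta$ is a bounded stopping time. Expanding the product and applying optional stopping gives, for constants $b_i\ge0$,

$$\mathbb E\prod_i\big(1+b_iM_i(\theta)\big)\le\prod_i(1+b_i).\tag{A.2}$$

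*Step 2: payments for the cell.* Put

$$Y_i=\mathbf 1\{c\text{ is paged}\}\min\{1,a_iM_i(\theta)\},\qquad Y=\sum_iY_i.$$

Condition on $X_{-i}$. With probability $q_{ic}$ we have $\sigma_i(X_i)\ge\sigma_i(c)$. In that case $c$ is paged in round $\sigma_i(c)$, and $M_i(\theta)=1/q_{ic}$. Otherwise user $i$ is found while $c$ is still unpaged, and $Y_i=0$. Thus $\mathbb EY$ equals the left side of (A.1).

For $y\in[0,1]$ we have $e^{\eta y}\le1+\eta(1+\eta)y$. So (A.2) gives

$$\mathbb Ee^{\eta Y}\le e^b,\qquad\text{where }b=\eta(1+\eta)a.$$

If $x_c=0$, then $Y=0$ and (A.1) holds. Otherwise let $\mu=\mathbb EY/x_c$. Since $Y=0$ unless $c$ is paged, Jensen's inequality gives $1-x_c+x_ce^{\eta\mu}\le e^b$. Therefore

$$e^{\eta\mu}\le1+\frac{e^b-1}{x_c}\le e^b\Big(1+\frac b{x_c}\Big)\le\frac{e^b}{\delta}\,e^{\delta b/x_c}.$$

Taking logarithms and multiplying by $x_c/\eta$ proves (A.1).

*Step 3: the sets $R_i$.* Let $z_c=\min\{1,(1+\eta)(x_c+\delta)\}$. If $z_c=1$, always put $c$ in $R_i$. Otherwise choose a constant $a_{ic}\ge0$ with

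$$\Pr(q_{ic}>a_{ic})\le z_c\le\Pr(q_{ic}\ge a_{ic}).$$

Put $c$ in $R_i$ when $q_{ic}>a_{ic}$ and leave it out when $q_{ic}<a_{ic}$. In case of equality, randomize so that $\Pr(c\in R_i)=z_c$. Then

$$\mathbb E\big[q_{ic}\mathbf 1\{c\notin R_i\}\big]=\mathbb E\min\{a_{ic},q_{ic}\}-a_{ic}z_c.$$

By (A.1), the sum of the left side over $i$ is at most $x_c\ln(1/\delta)/\eta$. When $z_c=1$ that sum is zero.

Cells paged in round 1 have $x_c=1$, so none of them lies in $A_i\setminus R_i$. Thus $\sigma_i$ defines a schedule for $A_i\setminus R_i$ that uses only rounds $2,\dots,w$. By (2),

$$L_{w-1}(p_i,A_i\setminus R_i)\le\sum_{c\in A_i\setminus R_i}q_{ic}.$$

Taking expectations and summing over all users completes the proof. □

### Theorem 2 (Stability under deletion of cells)

*Proof.* Write $u=w-1$, $u'=W-1$ and $r=u'-u$, so that $\rho=(u'+1)/(r+1)$. We may assume that $T=\{1,\dots,N\}$ is nonempty and that $p(1)\ge\dots\ge p(N)$. Put $Q(s)=p(s)+\dots+p(N)$, and give the interval $[s,t]\subseteq T$ the *weight* $tQ(s)$.

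*Step 1: prices from a dynamic programming table.* Let $f_k(e)$ be the least total weight of at most $k$ intervals covering $\{1,\dots,e\}$. Thus $f_k(0)=0$, and $f_0(e)=\infty$ for $e>0$. Let $D=f_{u'}(N)$.

A cover can be shrunk to a partition without increasing its weight. A zone $[s,t]$ of that partition contributes $(t-s+1)Q(s)\le tQ(s)$ to (2). Hence

$$L_{u'}(p,T)\le D.\tag{A.3}$$

For $0\le k\le u'$, put $g_k(e)=\min\{D,f_k(e)\}$. Each $g_k$ is non-decreasing, with $g_k(0)=0$ and $g_k(N)=D$. For $k<u'$ and $s\le e+1\le t$, adding one interval to a cover gives

$$g_{k+1}(t)\le g_k(e)+tQ(s).\tag{A.4}$$

Define the *price* of $e\in T$ by

$$a(e)=\frac1{r+1}\sum_{k=0}^{u'}\big(g_k(e)-g_k(e-1)\big).$$

The prices are nonnegative and sum to $\rho D$.

We claim that if $H\subseteq T$, and at most $u$ intervals of total weight $\Gamma$ cover $T\setminus H$, then

$$D\le\Gamma+a(H).\tag{A.5}$$

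To see this, let $\Phi(k,e)=\frac1{r+1}\sum_{j=k}^{k+r}g_j(e)$. Start at $(k,e)=(0,0)$, where $\Phi=0$, and repeat the following until $e=N$.

- If $e+1\in H$, move to $(k,e+1)$. This raises $\Phi$ by at most $a(e+1)$.
- Otherwise take an interval $[s,t]$ of the cover that contains $e+1$, and move to $(k+1,t)$. By (A.4), this raises $\Phi$ by at most $tQ(s)$.

No interval is used twice, so $k\le u$ throughout. At the end $\Phi=D$, which proves (A.5).

*Step 2: the choice of $H$.* For each $t\in T$ there is a probability distribution $\nu_t$ on $T$ with

$$\nu_t(c)\le\min\Big\{\frac1t,\frac{p(c)}{Q(t)}\Big\}\quad\text{for all }c.\tag{A.6}$$

If $tp(t)\ge Q(t)$, take the uniform distribution on $\{1,\dots,t\}$. Otherwise take $\nu_t(c)=p(c)/Q(t)$ on $\{t,\dots,N\}$.

Let $H=\{t:\nu_t(R)>1-\eta\}$. By Markov's inequality, $\Pr(t\in H)\le(1-\eta)/\rho$. Hence

$$\mathbb E\,a(H)\le(1-\eta)D.\tag{A.7}$$

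*Step 3: covering $T\setminus H$.* Fix $R$. Take an optimal $u$-round schedule for $T\setminus R$, of cost $L$, and discard its empty zones. Merge the zones that have the same value of $\lfloor\log_2|Z_{\le k}|\rfloor$, and call the resulting zones $Z'_k$.

Suppose that a cell lies in original zone $j$ and in merged zone $j'$. A geometric sum gives $\sum_{k\le j'}|Z'_{\le k}|\le4|Z_{\le j}|$. Multiplying by the cell's weight and summing over cells gives

$$\sum_k|Z'_{\le k}|\,p(Z'_{\ge k})\le4L.\tag{A.8}$$

Every $t\notin H$ has $\nu_t(T\setminus R)\ge\eta$. Label it with the first $k$ for which $\nu_t(Z'_{\le k})\ge\eta/2$. Then also $\nu_t(Z'_{\ge k})\ge\eta/2$. By (A.6),

$$t\le\frac2\eta|Z'_{\le k}|,\qquad Q(t)\le\frac2\eta\,p(Z'_{\ge k}).$$

For each label $k$ that occurs, take the smallest interval containing all points with that label. Both of its endpoints have label $k$, so its weight is at most $4\eta^{-2}|Z'_{\le k}|\,p(Z'_{\ge k})$. These intervals cover $T\setminus H$, and there are at most $u$ of them. By (A.8), their total weight is at most $16L/\eta^2$.

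Now take expectations in (A.5) and use (A.7). We obtain

$$\eta D\le16\eta^{-2}\,\mathbb E\,L_u(p,T\setminus R).$$

Together with (A.3), this proves the theorem. □

### Theorem 3 (Main theorem)

*Proof.* Program (4) has polynomial size. Apply theorem 1 to an optimal $w$-round scheme, with $\delta=\eta/\rho$. Route user $i$ along a shortest path that deletes exactly $R_i$, and average over $R_i$. This gives a feasible solution of (4) with $\sum_cx_c=\mathrm{OPT}_w$. The optimal value of (4) is therefore at most

$$\Big(\beta+\frac{16}{\eta^4}\ln\frac\rho\eta\Big)\mathrm{OPT}_w.$$

Now take the optimal solution found by the algorithm. Clearly $|B|\le\beta\sum_cx_c$. Decompose flow $i$ into a distribution over paths, and let $R_i$ be the set deleted by a random path. For $c\notin B$,

$$\Pr(c\in R_i)\le(1+\eta)\Big(\frac1\beta+\frac\eta\rho\Big)=\frac{(1-\eta)^2}{\rho}.$$

Apply theorem 2 with $T=A_i\setminus B$. Since $T\setminus R_i\subseteq A_i\setminus R_i$,

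$$L_{W-1}(p_i,A_i\setminus B)\le\frac{16}{\eta^3}\,\mathbb E\,L_{w-1}(p_i,A_i\setminus R_i)\le\frac{16}{\eta^3}(\text{length of flow }i).$$

By (3), $G_W(B)$ is at most the optimal value of (4). □

### Theorem 4 (No delay constraint)

*Proof.* Let $Y=\sum_{i,e}y_{ie}$. Paging a set $T\subseteq A_i$ one cell at a time, most probable first, costs $L_\infty(p_i,T)=\sum_{e\subseteq T}\omega_{ie}$. Every $e$ disjoint from $B$ has $y_{ie}=\omega_{ie}$. Also,

$$|B|=\frac12\sum_{c\in B}\ell_c\le\sum_i\sum_{e\cap B\ne\emptyset}y_{ie}.$$

Hence $G_\infty(B)\le Y$.

To bound $Y$, take an optimal adaptive scheme and define

$$\xi_c=\sum_{i:\,c\in A_i}\frac{y_{i,\{c,X_i\}}}{p_i(X_i)}.$$

This is a sum of independent variables in $[0,1]$, and its mean is $\ell_c\le2$.

Fix $i$ and $X_{-i}$. Write each $e\subseteq A_i$ as $\{c,v\}$ with $\sigma_i(c)\le\sigma_i(v)$. With probability $p_i(v)$ the user is at $v$. In that case $c$ is paged, and the user contributes $y_{ie}/p_i(v)$ to $\xi_c$. Summing over $i$ and $e$ gives

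$$Y\le\sum_c\mathbb E\big[\xi_c\mathbf 1\{c\text{ is paged}\}\big]\le3\,\mathrm{OPT}_\infty+\sum_c\mathbb E(\xi_c-3)^+.\tag{A.9}$$

The expectation of a convex function does not decrease when a variable in $[0,1]$ is replaced by a Bernoulli variable of the same mean. Nor does it decrease when that variable is replaced by a Poisson variable of the same mean. Replacing the independent summands one at a time gives

$$\mathbb E(\xi_c-3)^+\le\psi(\ell_c),\qquad\text{where }\psi(\mu)=\mathbb E(\mathrm{Poisson}(\mu)-3)^+.$$

We have $\psi(0)=0$, and $\psi'(\mu)=\Pr(\mathrm{Poisson}(\mu)\ge3)$ is increasing. So $\psi(\ell_c)\le\ell_c\psi(2)/2$, where $\psi(2)=9e^{-2}-1$. Since $\sum_c\ell_c\le2Y$, inequality (A.9) yields

$$Y\le3\,\mathrm{OPT}_\infty+(9e^{-2}-1)Y.$$

Rearranging proves the theorem. □

### Theorem 5 (Oblivious paging)

*Proof.* It suffices to achieve the ratio $1+O(\varepsilon)$ for rational $\varepsilon\le1$. Describe an oblivious scheme by its cumulative sets $S_1\subseteq\dots\subseteq S_\ell$, where $\ell\le w$ and $S_\ell$ contains all cells. Its cost is $\mathbb E|S_\kappa|$, where $\kappa$ is the first index for which $S_\kappa$ contains all users.

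Identify sets with their indicator vectors. For $x\in[0,1]^n$, put

$$\varphi(x)=1-\prod_i\Big(\sum_cp_i(c)x_c\Big).$$

Then $\Pr(\kappa>k)=\varphi(S_k)$, where $S_0=\emptyset$.

*Step 1: enumeration.* Take an optimal scheme with nonempty zones. Round each $|S_k|$ up to a power $s_k$ of $1+\varepsilon$. Among sets with the same rounded size keep only the last, and renumber. With $s_0=0$, we have $s_\ell\le2n$ and

$$\sum_k(s_k-s_{k-1})\varphi(S_{k-1})=\mathbb Es_\kappa\le(1+\varepsilon)\mathrm{OBL}_w.\tag{A.10}$$

Let $\varphi_k$ be the least number of the form $(1+\varepsilon)^j\varepsilon/n$, with integer $j\ge0$, that is at least $\varphi(S_k)$.

The sequences $(s_k)$ and $(\varphi_k)$ are monotone. Their lengths and their numbers of possible values are at most $J=O(\varepsilon^{-1}\log(2n/\varepsilon))$. There are thus $2^{O(J)}$ possible pairs of sequences, a polynomial number for fixed $\varepsilon$. We try all of them.

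Choose a constant $s^*=s^*(\varepsilon)$ such that the sum of $2\varepsilon^{-1}e^{-\varepsilon^2s/3}$, over all powers $s>s^*$ of $1+\varepsilon$, is at most $\varepsilon$. We also try all possibilities for the sets $S_k$ with $s_k\le s^*$. The algorithm returns the cheapest scheme obtained, so it suffices to analyze the correct guess.

*Step 2: a convex program.* Seek vectors $\mathbf 0=x^0\le x^1\le\dots\le x^\ell=\mathbf 1$ that agree with the guessed sets and satisfy

$$\sum_cx^k_c\le s_k,\qquad\varphi(x^k)\le\varphi_k\qquad(1\le k\le\ell).$$

The sets $S_k$ are feasible. The constraints are convex because the geometric mean is concave. In polynomial time, the ellipsoid method [8] finds a point that satisfies the linear constraints and has $\varphi(x^k)\le\varphi_k+\varepsilon/n$.

*Step 3: rounding.* Let $N_k$ be a sum of independent Bernoulli variables with means $x^k_1,\dots,x^k_n$. Define

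$$\Psi(x)=(1+\varepsilon)\sum_k(s_k-s_{k-1})\varphi(x^{k-1})+\sum_k\mathbb E\big(N_k-(1+\varepsilon)s_k\big)^+.$$

This is computable in polynomial time. If $x$ is integral, it describes a scheme of cost at most $\Psi(x)$.

At the point from step 2, the terms of the second sum with $s_k\le s^*$ vanish. For the others, use $y^+\le e^{\lambda y}/\lambda$ with $\lambda=\ln(1+\varepsilon)\ge\varepsilon/2$. The usual Chernoff calculation bounds term $k$ by $2\varepsilon^{-1}e^{-\varepsilon^2s_k/3}$. Also $\varphi(x^k)\le(1+\varepsilon)\varphi(S_k)+2\varepsilon/n$. Hence (A.10) gives

$$\Psi(x)\le(1+\varepsilon)^3\,\mathrm{OBL}_w+9\varepsilon.$$

Fix all coordinates except the column $(x^1_c,\dots,x^\ell_c)$ of one cell. The product in $\varphi(x^k)$ is a polynomial in $x^k_c$ with nonnegative coefficients, so it is convex on $[0,1]$. The second sum in $\Psi$ is affine in the column. Thus $\Psi$ is concave on the simplex $0\le x^1_c\le\dots\le x^\ell_c=1$, whose $\ell$ vertices are integral.

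Move each column in turn to its best vertex. This never increases $\Psi$ and ends at an oblivious scheme with at most $w$ rounds. Since $\mathrm{OBL}_w\ge1$, the theorem follows. □

### Theorem 6 (Reduction from vertex cover)

*Proof.* Let $E$ be the edge set, and let $\Lambda$ be a large perfect square, chosen at the end.

*Step 1: the instance.* There is one home cell. For each vertex $h$ there is a separate region $C_h$ of $M=\Lambda^{W-1}$ cells. For each $j=1,\dots,W$, partition every region into $\Lambda^{W-j}$ *blocks of level $j$*, each of size $\Lambda^{j-1}$.

For each edge, fix a list $h_1,\dots,h_W$ of its vertices in which each appears at least $W-w+1$ times. This is possible because $k(W-w+1)\le W$. Create one user for every tuple $(b_1,\dots,b_W)$ in which $b_j$ is a level-$j$ block of $C_{h_j}$. Each edge thus has $U=\Lambda^{W(W-1)/2}$ users.

Independently of the others, a user has *type* $j\ge1$ with probability

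$$\pi_j=\Lambda^{W-j-1/2}/U,$$

and is then uniform in $b_j$. Otherwise it has type $0$ and is in the home cell. For $\Lambda\ge4$ and $j\ge1$, the probability of having type at least $j$ is at most $2\pi_j\le1$.

*Step 2: the upper bound.* In round 1, page the home cell and the regions of a smallest vertex cover. Each user has at most $w-1$ blocks outside these regions. While the user is missing, page those blocks one per round, in increasing order of level. Block $b_j$ is requested only if the user's type is at least $j$. Hence

$$\mathrm{OPT}_w\le1+\tau M+|E|\,U\sum_{j=1}^W2\pi_j\Lambda^{j-1}=1+\tau M+\frac{2W|E|}{\sqrt\Lambda}M.\tag{A.11}$$

*Step 3: users that remain missing.* Fix a deterministic $W$-round scheme and an edge, and put $\eta=\varepsilon/4$. Call a family of level-$j$ blocks of $C_{h_j}$ *large* if it contains at least a fraction $\eta$ of them.

Let $O_t$ be the family of level-$t$ blocks of $C_{h_t}$ in which at least a fraction $\eta$ of the cells are unpaged after round $t$. Let $V_t$ be the set of users of this edge that have type at least $t$ and are missing after round $t$. In particular, $V_0$ contains all $U$ users. Define

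$$\gamma_1=\eta\pi_1,\qquad\gamma_t=\frac{\eta}{2\Lambda}\ \ (t\ge2),\qquad n_0=\eta^WU,\qquad n_t=\frac{\gamma_tn_{t-1}}2.$$

For $1\le t<W$ we have $n_t\ge\zeta\Lambda^{W-t-1/2}$, where $\zeta=\eta^{2W}4^{-W}$.

Let $\mathcal P_t$ be the following statement:

> If $O_1,\dots,O_t$ are large, then for all large families $F_{t+1},\dots,F_W$ of the respective levels, at least $n_t$ users in $V_t$ have $b_j\in F_j$ for every $j>t$.

Statement $\mathcal P_0$ holds because every tuple has a user.

For $1\le t<W$, condition on the set $V_{t-1}$ and on the types and locations of all users outside it, including those of other edges. Users in $V_{t-1}$ have not answered, so this information determines the sets paged in rounds $1,\dots,t$. It therefore determines $O_1,\dots,O_t$ and the truth of $\mathcal P_{t-1}$.

Under this conditioning, the users in $V_{t-1}$ are independent. Each is conditioned only on having type at least $t-1$ and on lying outside the cells paged through round $t-1$. Such a user with $b_t\in O_t$ belongs to $V_t$ with probability at least

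$$\frac{\eta\pi_t}{\Pr(\text{type}\ge t-1)}\ge\gamma_t.$$

Suppose that $\mathcal P_{t-1}$ holds and that $O_1,\dots,O_t$ are large. Fix large families $F_{t+1},\dots,F_W$. Applying $\mathcal P_{t-1}$ with $F_t=O_t$ gives at least $n_{t-1}$ candidates. The expected number of them in $V_t$ is at least $2n_t$. By the Chernoff bound, fewer than $n_t$ belong to $V_t$ with probability at most $e^{-n_t/4}$.

There are at most $2^{2\Lambda^{W-t-1}}$ choices of the families. If $\zeta\sqrt\Lambda\ge8$, a union bound gives

$$\Pr(\mathcal P_{t-1}\text{ holds and }\mathcal P_t\text{ fails})\le e^{2-\zeta\sqrt\Lambda/4}.$$

Consequently, $\mathcal P_{W-1}$ holds for all edges except with probability at most

$$W|E|\,e^{2-\zeta\sqrt\Lambda/4}.\tag{A.12}$$

*Step 4: the lower bound.* Suppose that $\mathcal P_{W-1}$ holds for all edges. Let $K$ be the set of vertices $h$ for which less than a fraction $2\eta$ of $C_h$ is unpaged at the end. We show that $K$ is a vertex cover.

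If an edge avoids $K$, each of its regions has at least a fraction $2\eta$ unpaged at all times. Its families $O_1,\dots,O_{W-1}$ are then large. By $\mathcal P_{W-1}$, some user of this edge is missing after round $W-1$.

The only level-$W$ block of $C_{h_W}$ is the whole region. Given the history, that user therefore has positive probability of being in any unpaged cell of $C_{h_W}$. The scheme must page all these cells in round $W$. This puts $h_W$ in $K$, a contradiction.

Thus at least $(1-2\eta)\tau M$ cells are paged, outside an event whose probability is bounded by (A.12).

Finally, take $\sqrt\Lambda$ to be a sufficiently large multiple of $|E|$, with the multiplier depending only on $W$ and $\varepsilon$. Then (A.11) is at most $(1+\varepsilon)\tau M$, and (A.12) is at most $\varepsilon/2$. Hence

$$\mathrm{OPT}_W\ge(1-\varepsilon/2)^2\tau M\ge(1-\varepsilon)\tau M.$$

For fixed $W$ and $\varepsilon$, the instance has polynomial size. □
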